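# The Approximability of Maximum Mutual Information Co-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic co-clustering groups the rows of a table into $K$ clusters and its columns into $L\ge K$ clusters so as to retain as much mutual information as possible. The same objective underlies the hard information bottleneck, Brown clustering, and likelihood fitting of degree-corrected block models. Existing approximation guarantees for general tables concern the information lost and imply nothing about the information retained. We give a polynomial-time algorithm that approximates the retained information of any table within a factor of order
$$\frac{K}{\log(1+K/\Lambda)}\max\Big\{1,\frac{\Lambda}{L}\Big\},$$
where $\Lambda$ is the logarithm of the reciprocal of the smallest marginal probability. Under a planted sparse vector hypothesis, this factor is optimal up to an absolute constant, from two clusters to polynomially many. The planted clique hypothesis also rules out every constant factor.

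*Keywords:* approximation algorithm, Brown clustering, co-clustering, degree-corrected block model, mutual information

## 1 Introduction

Information-theoretic co-clustering (Dhillon et al., 2003) treats a nonnegative table as a joint distribution. It seeks row and column clusters whose labels have the largest mutual information. This objective appears in machine learning under several names. When only the rows are clustered, it is the hard information bottleneck (Slonim and Tishby, 1999), or equivalently the design of a channel quantizer. When rows and columns share one partition, it is the word clustering criterion of Brown et al. (1992) and the profile likelihood of the degree-corrected stochastic block model (Karrer and Newman, 2011).

The objective is usually maximized by greedy merging or alternating updates, neither of which has a global guarantee. Guarantees are known in special cases. A table with two columns can be clustered exactly (Kurkoski and Yagi, 2014), or approximately in nearly linear time (Bateni et al., 2019). Bhatt et al. (2021) studied what fraction of the original information a quantizer can always preserve.

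Most work on approximation considers the information *lost* instead. Chaudhuri and McGregor (2008) gave a logarithmic approximation for the one-sided loss. Jegelka et al. (2009) treated Bregman co-clustering, which for relative entropy requires entries bounded away from zero. Cicalese and Laber (2018) proved that the loss is APX-hard to minimize.

Loss and retention have the same optimizers, but approximation guarantees do not transfer between them. At most $\log K$ nats can be retained. Hence, whenever the table carries at least $2\log K$ nats, the trivial clustering is a 2-approximation for the loss although it retains nothing. To our knowledge, the approximability of the retained information on general tables has remained open, even for $K=L=2$.

In this paper, we determine it up to an absolute constant. The upper bound is unconditional, and the lower bound rests on an average-case hypothesis. For a table of counts with total $N$, our parameter $\Lambda$ is at most $\lceil\log_2N\rceil$. The main regimes are as follows.

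| Numbers of clusters | Order of the ratio |
|---|---|
| $K=L=2$ | $\Lambda^2$ |
| $K=L\le\Lambda$ | $\Lambda^2/K$ |
| $K\le\Lambda$, columns unclustered | $\Lambda$ |
| $L\ge K\ge\Lambda^2$ | $K/\log K$ |

For $K=L$ the ratio is therefore not monotone in the number of clusters. It is smallest when $K$ is of order $\Lambda$.

The algorithm uses a variational form of mutual information (Nguyen et al., 2010) whose penalty is convex in the squared variables. This permits a semidefinite relaxation and Grothendieck rounding, following Nesterov (1998) and Alon and Naor (2006). Bhattiprolu et al. (2021) develop such relaxations for general convex bodies. We then split coordinates into dyadic levels, as Bilu and Linial (2006) did for discrepancy. Two further ingredients give the sharp ratio. An exponential penalty handles arbitrarily large likelihood ratios at no extra cost. A spectral constraint makes independent roundings nearly orthogonal, so that their information adds up.

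The lower bounds use groups of rows with geometrically increasing weights. A planted cluster draws signal from all groups at once, whereas a cluster fitted to noise gains only as much as a constant number of groups can supply.

Section 2 states the problem and Section 3 develops the algorithm. Section 4 gives the upper and lower bounds. Section 5 applies them to block models, Brown clustering and $K$-means. All proofs are in the appendix.

## 2 Model

Let $P$ be a nonnegative rational $m\times n$ matrix whose entries sum to one, with $m,n\ge2$. Its row sums $p_i$ and column sums $q_j$ are assumed positive. Put
$$\Delta=P-pq^T,\qquad \Lambda=\Big\lceil\log_2\frac{1}{\min\{\min_ip_i,\min_jq_j\}}\Big\rceil .$$
For a row set $S$ and a column set $S'$, we write $p(S)$, $q(S')$, $P(S,S')$ and $\Delta(S,S')$ for the corresponding sums.

A co-clustering $(f,g)$ consists of a partition $f$ of the rows into $S_1,\dots,S_K$ and a partition $g$ of the columns into $S'_1,\dots,S'_L$. Empty clusters are allowed and are omitted from sums. The retained information is
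$$I(f,g)=\sum_{a,b}P(S_a,S'_b)\log\frac{P(S_a,S'_b)}{p(S_a)q(S'_b)},$$
and $\mathrm{OPT}=\mathrm{OPT}(K,L)$ is its maximum. By transposition we assume $2\le K\le L$. We allow $L=\infty$, which leaves the columns unclustered. Define
$$\rho=\rho(K,L,\Lambda)=\frac{K}{\log(1+K/\Lambda)}\max\Big\{1,\frac\Lambda L\Big\}.$$
Since $\rho$ increases with $K$, we may also assume $K\le m$.

An algorithm has *ratio* $\gamma$ if, with probability at least $2/3$, it returns a feasible co-clustering with $I(f,g)\ge\mathrm{OPT}/\gamma$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Semidefinite rounding algorithm

### 3.1 General framework

Let $\psi(t)=e^{|t|}-1-|t|=\sum_{k\ge2}|t|^k/k!$. The series shows that
$$\psi(\theta t)\le\theta^2\psi(t)\ \text{ for }|\theta|\le1,\qquad z\mapsto\psi(\sqrt z)\ \text{ is convex on }[0,\infty).\tag{1}$$
For a real $m\times n$ matrix $\phi$, and for $x\in\mathbb R$ and $w>0$, define
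$$W(\phi)=\sum_{i,j}\big\{\Delta_{ij}\phi_{ij}-p_iq_j\psi(\phi_{ij})\big\},\qquad \Gamma(x,w)=\max_t\{xt-w\psi(t)\}.$$

**Proposition 1.** *Let $J(f,g)$ be the maximum of $W(\phi)$ over all $\phi$ that are constant on the blocks $S_a\times S'_b$. Then*
$$J(f,g)=\sum_aJ_a,\qquad J_a=\sum_b\Gamma\big(\Delta(S_a,S'_b),\,p(S_a)q(S'_b)\big),$$
*and $J(f,g)\le I(f,g)\le3J(f,g)$.*

It therefore suffices to find a matrix with large $W$ and few distinct rows and columns. If it has too many, we *thin* it. Given $R$ row classes, keep a uniformly random set of $\min\{K-1,R\}$ of them and merge the rest into one cluster. Independently, do the same to the column classes with $L$ in place of $K$.

**Proposition 2.** *Suppose $\phi$ is constant on the blocks formed by $R$ row classes and $R$ column classes, some of which may be empty. Then thinning gives a feasible $(f,g)$ with*
$$\mathbb E\,I(f,g)\ge\min\Big\{1,\frac{K-1}R\Big\}\min\Big\{1,\frac{L-1}R\Big\}W(\phi).$$

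### 3.2 Relaxation step

Let $\mathcal D=\{1,2^{-1},\dots,2^{-\Lambda}\}$. For an integer $h\ge1$ and $s\in\mathcal D$, consider the following program over vectors $u_1,\dots,u_m,v_1,\dots,v_n$:
$$\begin{aligned}
\text{maximize}\quad&F=\frac1{\sqrt h}\sum_{i,j}\Delta_{ij}\langle u_i,v_j\rangle-s\sum_jq_j\psi(\|v_j\|)\\
\text{subject to}\quad&\|u_i\|\le1,\quad\|v_j\|\le\Lambda,\quad\sum_ip_i\|u_i\|^2\le hs,\quad\sum_ip_iu_iu_i^T\preceq s\,\mathrm{Id}.
\end{aligned}\tag{2}$$

By (1), the objective is concave in the Gram matrix of the vectors. The last constraint bounds the largest eigenvalue of $[\sqrt{p_ip_{i'}}\langle u_i,u_{i'}\rangle]$ by $s$. Thus (2) is a bounded convex program. The ellipsoid method solves it to exponentially small additive error in polynomial time.

**Proposition 3.** *Suppose a co-clustering has $h$ row clusters $S_1,\dots,S_h$ with $s/2<p(S_a)\le s$. Then the optimum of (2) is at least $\frac1{2h}\sum_{a=1}^hJ_a$.*

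### 3.3 Rounding step

We use the rounding of Krivine (1979) in the algorithmic form of Alon and Naor (2006). Given unit vectors $x_i$ and $y_j$, it draws in polynomial time random signs $\sigma_i,\tau_j$ such that
$$\mathbb E\,\sigma_i\tau_j=\tfrac2\pi\log(1+\sqrt2)\,\langle x_i,y_j\rangle\qquad\text{for all }i,j.$$
The constant exceeds $1/2$. By shrinking vectors and padding them with orthogonal coordinates, we obtain $\mathbb E\,\sigma_i\tau_j=\langle x_i,y_j\rangle/2$ for any vectors of norm at most one. Numerical errors can be made exponentially small, and we suppress them.

Take a feasible solution of (2) with $F>0$, and an integer $1\le r\le\sqrt h$. Let $\bar v=\max_j\|v_j\|$, and round the norms upward:
$$\alpha_i=\min\{\alpha\in\mathcal D:\alpha\ge\|u_i\|\},\qquad \beta_j=\min\{\beta\in\bar v\mathcal D:\beta\ge\|v_j\|\}.$$
Apply the sign rounding $r$ times independently to the vectors $u_i/\alpha_i$ and $v_j/\beta_j$. This gives $\sigma_i,\tau_j\in\{\pm1\}^r$. The class of row $i$ is $(\alpha_i,\sigma_i)$, and the class of column $j$ is $(\beta_j,\tau_j)$. Each side has $R=(\Lambda+1)2^r$ possible classes.

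**Proposition 4.** *The matrix $\phi_{ij}=\alpha_i\beta_j\langle\sigma_i,\tau_j\rangle/(84\sqrt h)$ is constant on the blocks formed by these classes, and $\mathbb E\,W(\phi)\ge rF/168$.*

### 3.4 Parameter values

Only two values of $r$ are needed. Algorithm 1 collects the steps.

> **Algorithm 1.** Input: $P$, $K$, $L$.
>
> 1. If $\Delta=0$, return any co-clustering.
> 2. Set $r_0=\max\{1,\lfloor\frac12\log_2(K/\Lambda)\rfloor\}$.
> 3. For each $r\in\{1,r_0\}$ and $s\in\mathcal D$, solve (2) with $h=r^2$ to additive error $\max_{i,j}\Delta_{ij}^2/(12K)$.
> 4. For each solution with $F>0$, round and thin it $\lceil C\rho\rceil$ times independently.
> 5. Return the co-clustering with the largest $I(f,g)$ found.

## 4 Approximation properties

The upper bound needs no assumption on the table.

**Theorem 5.** *Algorithm 1 runs in polynomial time and has ratio $O(\rho(K,L,\Lambda))$.*

The lower bounds use the following two hypotheses. In both, a test *succeeds* if its two error probabilities tend to zero along an infinite sequence of sizes.

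- $H_1$ (planted sparse vector). Let $\delta=d^{-1/10}$, and observe $\lceil d^{5/4}\rceil$ vectors in $\mathbb R^d$. Under the null, they are independent $N(0,\mathrm{Id})$. Under the alternative, a unit vector $u$ is drawn uniformly, and the observations are independent copies of
$$\frac{\delta^{-1/2}\zeta+Z}{\sqrt2}\,u+Z^\perp .$$
Here $Z\sim N(0,1)$, $Z^\perp\sim N(0,\mathrm{Id}-uu^T)$ and $\zeta$ are independent. The variable $\zeta$ equals $\pm1$ with probability $\delta/2$ each and is zero otherwise. No randomized polynomial-time test succeeds.

- $H_2$ (planted clique). If $\kappa=o(\sqrt\nu)$, no randomized polynomial-time test succeeds in distinguishing $G(\nu,1/2)$ from the same graph with a clique added on $\kappa$ uniformly random vertices.

Hypothesis $H_1$ concerns a noisy form of the problem of finding a sparse vector planted in a random subspace (Barak et al., 2014; Hopkins et al., 2016). Mao and Wein (2021) showed that spectral methods and low-degree polynomials require roughly $\delta^2d^2$ observations, even without the noise $Z$. Here that threshold is $d^{9/5}$, so $H_1$ lies well inside the conjectured hard region. The noise is included because lattice methods solve the noiseless problem (Zadik et al., 2022).

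**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Assume $H_1$, and let $K=K(n)$ and $L=L(n)$ be polynomial-time computable, with $2\le K\le n^{1/24}$ and $K\le L\le\infty$. Then no randomized polynomial-time algorithm has ratio $c\,\rho(K,L,\Lambda)$ on $n\times n$ tables. This holds even for symmetric count tables with total count $n^{O(1)}$, and also if rows and columns must share one partition.*

Theorems 5 and 6 together identify the best polynomial-time ratio. The more familiar hypothesis $H_2$ gives a weaker bound that still grows with $n$.

**Theorem 7.** *Assume $H_2$, and fix integers $K,L\ge2$. No randomized polynomial-time algorithm has ratio $o(\log n)$ on $n\times n$ count tables with total count $n^{O(1)}$.*

## 5 Application to block models, Brown clustering and $K$-means

Let $A$ be a count matrix with total $N$ and positive margins, and set $P=A/N$. The degree-corrected latent block model takes $A_{ij}$ to be Poisson with mean $\theta_i\lambda_j\mu_{ab}$ when $i\in S_a$ and $j\in S'_b$. For soft assignments, given by row-stochastic matrices $y$ and $y'$, define
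$$\mathcal L(y,y')=\max_{\theta,\lambda,\mu}\sum_{i,j,a,b}y_{ia}y'_{jb}\big\{A_{ij}\log(\theta_i\lambda_j\mu_{ab})-\theta_i\lambda_j\mu_{ab}\big\}.$$
Let $\mathcal L_0$ be the value with one cluster on each side.

**Proposition 8.** *For hard assignments, $\mathcal L-\mathcal L_0=N\,I(f,g)$. For soft assignments, $\mathcal L-\mathcal L_0\le N\,\mathrm{OPT}$. Hence Theorems 5–7 apply to maximizing the log-likelihood ratio $\mathcal L-\mathcal L_0$.*

Brown clustering and the degree-corrected stochastic block model maximize $I(f,f)$ over a single partition. Their tables have equal row and column marginals when the text is read cyclically or the graph is undirected.

**Theorem 9.** *Suppose $p=q$ and $K\ge4$. The maximum of $I(f,f)$ over partitions into $K$ clusters can be approximated in randomized polynomial time with ratio $O(\rho(K,K,\Lambda))$. Under $H_1$, this is optimal up to a constant for $K\le n^{1/24}$.*

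Finally, consider points $z_i\in\mathbb R^D$ with weights $p_i$ and mean $\bar z$. The variance explained by a partition is $V(f)=\sum_ap(S_a)\|\bar z_a-\bar z\|^2$, where $\bar z_a$ is the mean of $S_a$. Maximizing $V$ is the complementary form of $K$-means.

**Corollary 10.** *Let $\Lambda=\lceil\log_2\max\{2D,1/\min_ip_i\}\rceil$. The maximum of $V$ can be approximated in randomized polynomial time with ratio $O(K/\log(1+K/\Lambda))$. Under $H_1$, this is optimal up to a constant for $n$ weighted points and $K\le n^{1/24}$.*

## 6 Conclusion

We have given an approximation algorithm for the retained mutual information of an arbitrary table, together with a matching conditional lower bound. The ratio has two sources. The informative directions may be spread over $\Lambda$ scales of marginal probability. Moreover, $K$ clusters can capture about $K$ hidden sparse directions but only about $\log K$ Gaussian ones.

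Both lower bounds rely on average-case hypotheses, and we do not prove NP-hardness at these ratios. It also remains open whether planted clique implies the full bound of Theorem 6, and whether Theorem 9 extends to unequal marginals.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

The function $W$ separates over blocks, which gives the formula for $J$. Let $\eta(x)=(1+x)\log(1+x)-x$. Differentiation shows that $\Gamma(wx,w)=w\eta(|x|)$, with maximizer $t=\operatorname{sgn}(x)\log(1+|x|)$.

Put $w_{ab}=p(S_a)q(S'_b)$ and $x_{ab}=\Delta(S_a,S'_b)/w_{ab}\ge-1$. The entries of $\Delta$ sum to zero, so
$$I(f,g)=\sum_{a,b}w_{ab}\,\eta(x_{ab}),\qquad J(f,g)=\sum_{a,b}w_{ab}\,\eta(|x_{ab}|).\tag{3}$$
For $|x|\le1$, the expansion $\eta(x)=\sum_{k\ge2}(-x)^k/(k(k-1))$ gives
$$x^2/3\le\eta(|x|)\le\eta(x)\le x^2.\tag{4}$$
The terms of the two sums in (3) agree when $x_{ab}\ge0$, and (4) compares the remaining terms. ∎

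### A.2 Proof of Proposition 2

Let $\phi'$ equal $\phi$ where both the row class and the column class are kept, and zero elsewhere. Then $\phi'$ is constant on the blocks of $(f,g)$, so $I(f,g)\ge W(\phi')$. A zero entry contributes nothing to $W$. Each entry is kept with probability equal to the product of the two minima in the statement. Taking expectations proves the claim. ∎

### A.3 Proof of Proposition 3

For $j\in S'_b$, let $y_a(j)$ be the maximizing value of $t$ on the block $S_a\times S'_b$. Then
$$J_a=\sum_j\Delta(S_a,\{j\})y_a(j)-p(S_a)\sum_jq_j\psi(y_a(j)).$$
Since $|x_{ab}|\le2^\Lambda-1$, we have $|y_a(j)|\le\Lambda$.

Set $u_i=e_a\in\mathbb R^h$ for $i\in S_a$ with $a\le h$, and $u_i=0$ for all other rows. Set
$$v_j=\frac1{2\sqrt h}\big(y_1(j),\dots,y_h(j)\big).$$
These vectors satisfy the constraints of (2). By (1) and Jensen's inequality,
$$s\,\psi(\|v_j\|)\le\frac s{4h}\sum_{a\le h}\psi(y_a(j))\le\frac1{2h}\sum_{a\le h}p(S_a)\psi(y_a(j)).$$
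The linear term of (2) equals $\frac1{2h}\sum_{a\le h}\sum_j\Delta(S_a,\{j\})y_a(j)$. Hence $F\ge\frac1{2h}\sum_{a\le h}J_a$. ∎

### A.4 Proof of Proposition 4

The matrix $\phi$ is constant on blocks by construction. Write $F=F_1-sQ$, where $F_1$ is the linear term and $Q=\sum_jq_j\psi(\|v_j\|)$.

We first bound the cost of rounding the norms. Since $\alpha_i^2\le4\|u_i\|^2+4^{-\Lambda}$ and $s\ge2^{-\Lambda}$,
$$\sum_ip_i\alpha_i^2\le5hs.\tag{5}$$
For each column, either $\beta_j\le2\|v_j\|$ or $\beta_j=2^{-\Lambda}\bar v$. Thus (1) gives $\psi(\beta_j/2)\le\psi(\|v_j\|)+4^{-\Lambda}\psi(\bar v)$. Because $Q\ge2^{-\Lambda}\psi(\bar v)$,
$$\sum_jq_j\psi(\beta_j/2)\le2Q.\tag{6}$$

Let $\theta=1/84$ and $c_{ij}=\langle u_i,v_j\rangle/(2\alpha_i\beta_j)$. Independence of the $r$ roundings gives
$$\mathbb E\langle\sigma_i,\tau_j\rangle=rc_{ij},\qquad \mathbb E\langle\sigma_i,\tau_j\rangle^2=r+r(r-1)c_{ij}^2.$$
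The first identity yields
$$\mathbb E\sum_{i,j}\Delta_{ij}\phi_{ij}=\theta rF_1/2=rF_1/168.$$
For each $j$, the second identity, (5) and the spectral constraint yield
$$\sum_ip_i\alpha_i^2\,\mathbb E\langle\sigma_i,\tau_j\rangle^2\le5hsr+\frac{r^2}4\sum_ip_i\Big\langle u_i,\frac{v_j}{\beta_j}\Big\rangle^2\le5hsr+\frac{r^2s}4\le\frac{21}4hsr.$$

Now write $\phi_{ij}=t_{ij}\beta_j/2$, where $t_{ij}=2\theta\alpha_i\langle\sigma_i,\tau_j\rangle/\sqrt h$. We have $|t_{ij}|\le1$ because $r\le\sqrt h$. The last display gives $\sum_ip_i\mathbb E\,t_{ij}^2\le21\theta^2sr$. By (1) and (6),
$$\mathbb E\sum_{i,j}p_iq_j\psi(\phi_{ij})\le\sum_jq_j\psi(\beta_j/2)\sum_ip_i\,\mathbb E\,t_{ij}^2\le42\theta^2rsQ=\frac{rsQ}{168}.$$
Subtracting the penalty from the linear term completes the proof. ∎

### A.5 Proof of Theorem 5

Fix an optimal co-clustering and let $J^*=\sum_aJ_a$. By Proposition 1, $J^*\ge\mathrm{OPT}/3$.

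Separating one row and one column from the rest gives $\mathrm{OPT}\ge2\max_{i,j}\Delta_{ij}^2$ by Pinsker's inequality. The error in Step 3 is thus at most $J^*/(8K)$. Every program used below has optimum at least $J^*/(4K)$, so its computed solution attains at least half of its optimum.

*Case 1: $K<256\Lambda$.* Some row cluster has $J_a\ge J^*/K$, and its mass lies in $(s/2,s]$ for some $s\in\mathcal D$. Apply Propositions 2–4 with $h=r=1$, for which $R\le4\Lambda$. One trial has
$$\mathbb E\,I\ge c\,\frac{J^*}K\min\Big\{1,\frac K{8\Lambda}\Big\}\min\Big\{1,\frac L{8\Lambda}\Big\}\ge c\,\frac{\mathrm{OPT}}\rho.$$
The last step uses $\min\{1,K/(8\Lambda)\}\ge K/(256\Lambda)\ge\log(1+K/\Lambda)/256$.

*Case 2: $K\ge256\Lambda$.* Here $r_0\ge4$ and $r_0\ge c\log(1+K/\Lambda)$. For either value of $r$, we have $R\le2\sqrt{K\Lambda}\le K-1$, so thinning loses nothing.

If some $J_a\ge r_0J^*/K$, the choice $h=r=1$ gives $\mathbb E\,I\ge c\,r_0J^*/K$.

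Otherwise, consider the clusters with $J_a\ge J^*/(2K)$. Together they contribute at least $J^*/2$, so there are at least $K/(2r_0)$ of them. Their masses lie in $\Lambda+1\le2\Lambda$ dyadic intervals. One interval therefore contains at least
$$\frac K{4r_0\Lambda}\ge\frac{4^{r_0-1}}{r_0}\ge r_0^2$$
of them. By Proposition 3, the corresponding program with $h=r_0^2$ has optimum at least $J^*/(4K)$. Proposition 4 with $r=r_0$ again gives $\mathbb E\,I\ge c\,r_0J^*/K$.

In both cases, some choice of parameters has $\mathbb E\,I\ge c\,\mathrm{OPT}/\rho$. Since $0\le I\le\mathrm{OPT}$, a trial reaches half this bound with probability at least $c/(2\rho)$. The repetitions in Step 4 raise this probability to $2/3$. The number of programs and of trials is polynomial. ∎

### A.6 Proof of Theorem 6

We begin with a construction shared by both lower bounds. Let $T\to\infty$, $n_0=2^{23T}$ and $n=Tn_0$. Split $\{1,\dots,n\}$ into groups $V_1,\dots,V_T$ of size $n_0$. Give each $i\in V_t$ the weight
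$$p_i=\frac{2^t}{(2^{T+1}-2)n_0}.$$
A table with both marginals equal to $p$ has $23T\le\Lambda\le24T$. Put $m_t=2^{T-t}$.

For a nonempty set $S$, let $\xi_S$ be the unit vector with entries $\sqrt{p_i/p(S)}$ on $S$ and zero elsewhere. For a partition $f$, let $\Xi_f$ be the matrix with orthonormal columns $\xi_{S_a}$. Let $\Pi=\mathrm{Id}-\sqrt p\sqrt p^{\,T}$.

**Lemma 11.** *For a real $n\times n$ matrix $B$, let $\chi(f,g)=\|\Xi_f^T\Pi B\Pi\Xi_g\|_F$. Then $\chi(f,g)\le\|\Xi_f^TB\Xi_g\|_F$. One can compute in polynomial time a number $\epsilon>0$ and a table with both marginals $p$ such that, for all $(f,g)$,*
$$\frac{\epsilon^2}3\big(\chi(f,g)-1/n\big)_+^2\le I(f,g)\le\epsilon^2\big(\chi(f,g)+1/n\big)^2.$$
*The table is symmetric if $B$ is. It is a normalized count table with total $n^{O(1)}$ if the entries of $B$ are polynomially bounded.*

*Proof.* The range of the projection $\Xi_f\Xi_f^T$ contains $\sqrt p$, so this projection commutes with $\Pi$. The same holds for $g$. This proves the first claim.

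Round each $B_{ij}/\sqrt{p_ip_j}$ down to a multiple of $1/n$. This replaces $B$ by a matrix $\tilde B$ with $\|B-\tilde B\|_F\le1/n$, so it changes $\chi$ by at most $1/n$. Put $E_{ij}=(\Pi\tilde B\Pi)_{ij}/\sqrt{p_ip_j}$. Let $1/\epsilon$ be the least positive integer that is at least $\max_{i,j}|E_{ij}|$, and define
$$P_{ij}=p_ip_j(1+\epsilon E_{ij}).$$
This table is nonnegative and has marginals $p$. In the notation of (3), $|x_{ab}|\le1$ and
$$\sqrt{w_{ab}}\,x_{ab}=\epsilon\,\xi_{S_a}^T\Pi\tilde B\Pi\xi_{S'_b}.$$
The bounds on $I$ now follow from (3) and (4). Finally, $E$ is the rounded matrix centered with respect to $p$ on both sides. Its entries therefore have a common denominator of size $n^{O(1)}$. ∎

Let $\ell(x)=x\log(e/x)$ on $[0,1]$. This function is increasing and satisfies $\ell(x)\le\min\{1,2\sqrt x\}$. For nonzero $x\in[0,1]^T$, define
$$M=\sum_t2^tx_t,\qquad\omega_t=2^tx_t/M,\qquad\mathcal A(x)=\sum_t\sqrt{\omega_t\,\ell(x_t)},$$
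and set $\mathcal A(0)=0$. The *profile* of a set $S$ is $x_t=|S\cap V_t|/n_0$. For this profile,
$$\omega_t=\frac{p(S\cap V_t)}{p(S)},\qquad\xi_S=\sum_{t:\,x_t>0}\sqrt{\omega_t}\,\xi_{S\cap V_t}.\tag{7}$$

**Lemma 12.** *If $x^1,\dots,x^k$ are the profiles of the clusters of a partition, then $\sum_a\mathcal A(x^a)^2\le CT\log(1+k/T)$.*

*Proof.* We first show that $\mathcal A(x)\le13$ for every $x$. If $2^t\le M$, the $t$-th term is at most $(2^t/M)^{1/2}$. If $2^t>M$, then $x_t\le M/2^t$, so the term is at most $\sqrt2(M/2^t)^{1/4}$. The two geometric series sum to less than $3.5$ and $9$, respectively. This proves the lemma for $k\le T$.

For $k>T$, put $\theta=T/k$. For every $z\in[0,1]$,
$$\ell(z)\le z\log(e/\theta)+\theta\,\ell(z/\theta)\,1(z\le\theta).$$
Define $y_t=(x_t/\theta)1(x_t\le\theta)$. Wherever $y_t>0$, the weight $\omega_t$ for $x$ is at most the corresponding weight for $y$. By the Cauchy–Schwarz inequality,
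$$\mathcal A(x)\le\Big(\log(e/\theta)\sum_tx_t\Big)^{1/2}+\sqrt\theta\,\mathcal A(y).$$
Square this inequality and sum over the clusters. Since $\sum_{a,t}x^a_t=T$ and $\mathcal A(y)\le13$, the total is at most $2T\log(ek/T)+338T$. ∎

We now give the reduction. Take $d=2^{20T}$ in $H_1$, so that $\delta=4^{-T}$. Note that $K\le n^{1/24}\le2^T$. Put $D=(K-1)d$.

Form an $n\times D$ matrix $G$ as follows. Each row $i\in V_t$ consists of $K-1$ blocks of length $d$. Each block is the sum of $m_t$ fresh observations, divided by $\sqrt{m_t}$. This uses at most $n_04^T=d^{5/4}$ observations. Apply Lemma 11 to $B=GG^T/n$, whose entries are polynomially bounded with probability $1-o(1)$.

**Lemma 13.** *Under the null, with probability $1-o(1)$, every partition $f$ into $k\le2^T$ clusters satisfies*
$$\|G^T\Xi_f\|_F^2/n\le C\log(1+k/T),\tag{8}$$
*and every feasible $(f,g)$ satisfies $\chi(f,g)^2\le C\log(1+K/T)\min\{1,L/T\}$.*

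*Proof.* The entries of $G$ are independent standard normal variables. For $S\subseteq V_t$ of size $xn_0$, Gaussian concentration gives
$$\|G^T\xi_S\|\le\sqrt D+2\sqrt{n_0\ell(x)}$$
except with probability $e^{-2n_0\ell(x)}$. Each group has at most $e^{n_0\ell(x)}$ subsets of this size. The probability that the bound fails for some subset of some group is thus at most
$$T\sum_{j=1}^{n_0}\Big(\frac j{en_0}\Big)^j\le\frac T{n_0}.$$

On the complementary event, (7) shows that every set $S$ with profile $x$ satisfies $\|G^T\xi_S\|\le\sqrt{TD}+2\sqrt{n_0}\,\mathcal A(x)$. Hence
$$\frac{\|G^T\xi_S\|^2}n\le\frac{2D}{n_0}+\frac{8\mathcal A(x)^2}T.$$
Since $D/n_0\le4^{-T}$, summing over the clusters and applying Lemma 12 proves (8).

With probability $1-o(1)$ we also have $\|G\|_{\rm op}\le3\sqrt n$. By Lemma 11,
$$\chi(f,g)^2\le\frac{\|G^T\Xi_f\|_F^2}n\cdot\frac{\|G^T\Xi_g\|_{\rm op}^2}n.$$
The first factor is bounded by (8). The second is at most $9$. If $L\le T$, it is also at most $CL/T$, by (8) applied to $g$. ∎

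**Lemma 14.** *Under the alternative, with probability $1-o(1)$, there are disjoint sets $S_1,\dots,S_{K-1}$ with $\|G^T\Pi\xi_{S_a}\|\ge\sqrt n/15$ for every $a$.*

*Proof.* Place row $i$ in $S_a$ if exactly one of the variables $\zeta$ used in that row is nonzero, and that variable equals $+1$ and lies in block $a$. These sets are disjoint.

Let $\delta_t=m_t\delta=2^{-T-t}$. Because $(K-1)\delta_t\le1/2$, a row of $V_t$ belongs to $S_a$ with probability between $\delta_t/4$ and $\delta_t/2$. Since $n_0\delta_t\ge2^{21T}$, Chernoff's bound shows that with probability $1-o(1)$,
$$n_0\delta_t/8\le|S_a\cap V_t|\le n_0\delta_t\qquad\text{for all }a,t.$$
The product $2^t\delta_t$ does not depend on $t$. Consequently, each $S_a$ has $\omega_t\ge1/(8T)$ for all $t$.

Let $u^a\in\mathbb R^D$ equal $u$ in block $a$ and zero elsewhere. Conditional on $u$ and all the $\zeta$ variables, $\langle G^T\xi_{S_a},u^a\rangle$ is normal with variance $1/2$ and mean
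$$\sum_t\sqrt{\frac{\omega_t|S_a\cap V_t|}{2\delta_t}}\ge\sqrt{\frac n{128}}.$$

It remains to account for centering. We have $\Pi\xi_{S_a}=\xi_{S_a}-\sqrt{p(S_a)}\sqrt p$. Given only $u$, the variable $\langle G^T\sqrt p,u^a\rangle$ has mean zero and variance one. By Chebyshev's inequality, this variable and the normal fluctuation above are both at most $\sqrt n/200$ in absolute value for all $a$, except with probability $O(K/n)$. Therefore $\langle G^T\Pi\xi_{S_a},u^a\rangle\ge\sqrt n/15$. ∎

To finish, let $f$ consist of the sets in Lemma 14 and the complement of their union. The first $K-1$ diagonal entries of $\Xi_f^T\Pi B\Pi\Xi_f$ are at least $1/225$. Lemma 11 thus gives $I(f,f)\ge c\epsilon^2K$ under the alternative. Under the null, Lemmas 11 and 13 give
$$\mathrm{OPT}\le C\epsilon^2\log(1+K/T)\min\{1,L/T\}\le C'\epsilon^2K/\rho(K,L,\Lambda).$$

Suppose an algorithm had ratio equal to a sufficiently small constant times $\rho$. Run it $n$ times, and declare the alternative if the best value exceeds the null bound. This test succeeds, contradicting $H_1$. The planted solution uses one partition on both sides, so the argument also covers the shared-partition problem. ∎

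### A.7 Proof of Theorem 7

Keep the groups and weights of Section A.6. Given a graph on $2n$ vertices, let $Y_{ij}=1$ if vertices $i$ and $n+j$ are adjacent, and $Y_{ij}=-1$ otherwise.

Let $O$ be the block-diagonal orthogonal matrix whose blocks within $V_t$ are normalized Sylvester–Hadamard matrices of order $m_t$. Each column of such a block has entries $\pm m_t^{-1/2}$, at least half of them positive. Spreading a sparse signal in this way is related to the reflection cloning of Brennan et al. (2018). Apply Lemma 11 to $B=OYO^T$.

*The null.* Let $\mathcal F$ be the family of nonempty sets $S$ for which there is a $t_0\in\{1,\dots,T\}$ with the following two properties:

- $S$ meets only groups $V_t$ with $t\ge t_0$;
- $|S\cap V_t|\le2^{t_0-t}n_0$ for each such $t$.

Then
$$|\mathcal F|\le T\exp\Big\{n_0\sum_{j\ge0}\ell(2^{-j})\Big\}\le Te^{7n_0}.$$
For fixed unit vectors $\xi$ and $\xi'$, the variable $\xi^TB\xi'$ is a Rademacher sum whose squared coefficients add to one. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $|\xi_S^TB\xi_{S'}|\le6\sqrt{n_0}$ for all $S,S'\in\mathcal F$.

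Now take any nonempty $S$, and let $M$ be computed from its profile. The part of $S$ in the groups with $2^t>M$ is empty or belongs to $\mathcal F$. Each remaining nonempty $S\cap V_t$ also belongs to $\mathcal F$, and its coefficient in (7) is at most $\sqrt{2^t/M}$. Thus $\xi_S$ is a nonnegative combination of vectors indexed by $\mathcal F$, with coefficients summing to at most $5$.

It follows that $|\xi_S^TB\xi_{S'}|\le150\sqrt{n_0}$ for all $S$ and $S'$. Lemma 11 gives
$$\mathrm{OPT}\le CKL\,\epsilon^2n/T.\tag{9}$$

*The alternative.* Suppose $\kappa\to\infty$ and $\kappa=o(\sqrt n)$. Let $U$ and $U'$ be the clique rows and the clique columns. Call a row of $U$ *isolated* if its Hadamard block contains no other row of $U$. The expected number of other rows of $U$ is $O(\kappa^22^T/n)=o(\kappa)$. Hence at least $\kappa/4$ rows are isolated with probability $1-o(1)$.

Let $S$ be the union, over isolated rows $i$, of the positions where $Oe_i$ is positive. On $S\cap V_t$, the vector $O1_U$ equals $m_t^{-1/2}$. Also, $p_i=c_0/m_t$ on $V_t$ for a number $c_0\le1/n_0$ that does not depend on $t$. Therefore
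$$\frac\kappa8\le\frac{p(S)}{c_0}\le\kappa,\qquad\langle\xi_S,O1_U\rangle=\sqrt{p(S)/c_0}\ge\sqrt{\kappa/8}.$$
Centering changes this inner product by at most $\sqrt{p(S)\kappa}=o(\sqrt\kappa)$. Thus $\langle\Pi\xi_S,O1_U\rangle\ge\sqrt\kappa/3$ for large $T$. Construct $S'$ from $U'$ in the same way.

Given the clique, $Y-1_U1_{U'}^T$ has independent centered entries bounded by one. So $\xi_S^T\Pi B\Pi\xi_{S'}$ has conditional mean at least $\kappa/9$ and conditional variance at most one. By Chebyshev's inequality and Lemma 11, $\mathrm{OPT}\ge c\epsilon^2\kappa^2$ with probability $1-o(1)$.

*The test.* Suppose an algorithm has ratio $\gamma\ge1$ with $\gamma=o(\log n)=o(T)$. Take $\kappa=\lceil\sqrt n(\gamma/T)^{1/4}\rceil=o(\sqrt n)$. Under the alternative, the best of $n$ runs has value at least $c\epsilon^2n/\sqrt{\gamma T}$ with probability $1-o(1)$. For large $T$ this exceeds (9), contradicting $H_2$. ∎

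### A.8 Proof of Proposition 8

Zhao et al. (2022, Proposition 1) proved that, for any soft assignments, the maximum defining $\mathcal L$ is attained when $\theta_i$ and $\lambda_j$ are the row and column sums of $A$ and
$$\mu_{ab}=\frac{\sum_{i,j}A_{ij}y_{ia}y'_{jb}}{\sum_{i,j}\theta_i\lambda_jy_{ia}y'_{jb}}.$$
Put $\pi_{ab}=\sum_{i,j}P_{ij}y_{ia}y'_{jb}$. Substitution gives
$$\mathcal L-\mathcal L_0=N\sum_{a,b}\pi_{ab}\log\frac{\pi_{ab}}{\pi_{a\cdot}\pi_{\cdot b}}.$$
For hard assignments this is $N\,I(f,g)$. The right side is convex in each of $y$ and $y'$ separately. Its maximum is therefore attained at hard assignments, as observed by Geiger and Amjad (2016). ∎

### A.9 Proof of Theorem 9

The lower bound is part of Theorem 6.

For the upper bound, let $k=\max\{2,\lfloor K/3\rfloor\}$. Propositions 1 and 2 give $\mathrm{OPT}(k,k)\ge c\,\mathrm{OPT}(K,K)$. By Theorem 5, we can therefore find $(f,g)$ with $k$ clusters on each side and
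$$J:=J(f,g)\ge c\,\mathrm{OPT}(K,K)/\rho(K,K,\Lambda).$$
If $K\in\{4,5\}$, the common refinement of $f$ and $g$ is feasible, and it suffices by the data processing inequality. For $K\ge6$, we construct a random partition $\tilde f$ with at most $3k$ clusters and $\mathbb E\,I(\tilde f,\tilde f)\ge J/32$.

Let $\phi$ attain $J$, and put
$$\Psi=\sum_{i,j}p_ip_j\psi(\phi_{ij}),\qquad E_0=\sum_i\Delta_{ii}\phi_{ii},\qquad E_1=\sum_{i\ne j}\Delta_{ij}\phi_{ij}.$$
Then $J=(E_0-\Psi/2)+(E_1-\Psi/2)$, so one of two cases holds.

*Case 1: $E_1-\Psi/2\ge J/2$.* Include each index in a set $U$ independently with probability $1/2$. Let $\tilde f$ partition $U$ according to $f$ and its complement according to $g$. The matrix $\phi'_{ij}=\frac12\phi_{ij}1(i\in U,\,j\notin U)$ is constant on the blocks of $(\tilde f,\tilde f)$. By (1),
$$\mathbb E\,W(\phi')\ge E_1/8-\Psi/16\ge J/16.$$

*Case 2: $E_0-\Psi/2\ge J/2$.* Write $e(S)=\sum_{i\in S}|\Delta_{ii}|$. Since $\psi(t)\ge4\psi(t/2)$,
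$$xt-w\psi(t)/2\le2\Gamma(x,w),\qquad\Gamma(x/2,w)\ge\Gamma(x,w)/4.\tag{10}$$
Applying the first inequality on each block gives
$$\sum_{a,b}\Gamma\big(e(S_a\cap S'_b),\,p(S_a)p(S'_b)\big)\ge J/4.$$

The function $\Gamma(x,w)$ decreases in $w$. It is convex in $x$ and vanishes at $x=0$, so it is superadditive for $x\ge0$. Also, $p(S_a)p(S'_b)\ge\min\{p(S_a)^2,p(S'_b)^2\}$. Hence
$$\sum_a\Gamma\big(e(S_a),p(S_a)^2\big)+\sum_b\Gamma\big(e(S'_b),p(S'_b)^2\big)\ge J/4.$$
Suppose the first sum is at least $J/8$. The other possibility is handled identically using $g$.

Within each $S_a$, choose a subset $U_a$ on which the entries $\Delta_{ii}$ have a common sign $s_a$ and for which $e(U_a)\ge e(S_a)/2$. Let the $z_i$ be independent uniform signs on $\bigcup_aU_a$, and zero elsewhere. Obtain $\tilde f$ by splitting each $S_a$ according to $z_i$.

For $t_a\ge0$, set $\phi'_{ij}=s_at_az_iz_j$ when $i,j\in S_a$, and set all other entries to zero. Then
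$$\mathbb E\,W(\phi')\ge\sum_a\big\{t_ae(S_a)/2-p(S_a)^2\psi(t_a)\big\}.$$
Optimizing each $t_a$ and using the second inequality in (10) gives at least $J/32$.

In either case, Proposition 1 yields $\mathbb E\,I(\tilde f,\tilde f)\ge J/32$. Repetition as in Section A.5 completes the proof. ∎

### A.10 Proof of Corollary 10

Center the points. We may assume they are not all zero, and we put $\epsilon=1/\max_{i,j}|z_{ij}|$. Form the table with $2D$ columns
$$P_{i,(j,\pm)}=p_i(1\pm\epsilon z_{ij})/(2D).$$
With the columns unclustered, (3) and (4) show that the information retained by $f$ lies between $\epsilon^2V(f)/(3D)$ and $\epsilon^2V(f)/D$. Theorem 5 with $L=\infty$ gives the upper bound.

For the lower bound, take the weights and the rows $G_i$ from Section A.6, and set $z_i=G_i/\sqrt{np_i}$. Then
$$V(f)=\|G^T\Pi\Xi_f\|_F^2/n\le\|G^T\Xi_f\|_F^2/n.$$
With probability $1-o(1)$, the maximum of $V$ is at most $C\log(1+K/T)$ under the null, by (8). Under the alternative it is at least $(K-1)/225$, by Lemma 14. Rounding each coordinate to a multiple of $n^{-2}$ changes $\sqrt{V(f)}$ by at most $1/n$, which preserves this gap. ∎
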